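# The Exact Stability Region of the Discrete-Time High Order Tuner With a Time-Varying Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Annaswamy introduced a parameter estimator that joins Heavy Ball momentum to a learning rate matrix of least squares type. We determine exactly when it works. With three or more unknown parameters, it converges exponentially for every persistently exciting regressor if and only if its hyperparameters satisfy an explicit inequality. If the inequality fails, some persistently exciting regressor makes the error diverge exponentially. If it holds, the estimates are bounded for all regressors, and the guaranteed exponential rate does not depend on the level of excitation. We also find the exact threshold beyond which the learning rate matrix can be unbounded despite persistent excitation, and show that convergence persists beyond it. A rescaled version of the estimator keeps this matrix bounded for all regressors.

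## 1 Introduction

Adaptive controllers update their parameter estimates from regressors that the designer does not choose. It is therefore useful to know which tunings of an estimator are safe for all of them.

For recursive least squares (RLS) with forgetting, persistent excitation (PE) bounds the covariance matrix and gives exponential convergence [1, 2]. Lai and Bernstein [3] extend this analysis to a large family of first-order RLS variants, under bounds on the covariance matrix.

Estimators with momentum, or high-order tuners (HT), are less well understood. With scalar gains, sufficient conditions are known for stability [4, 5] and for exponential convergence under PE [6]. The underlying Heavy Ball method [7] has been analyzed by the circle criterion [8], and exact convergence criteria on fixed objectives have appeared recently [9]. These results concern a fixed metric. In continuous time, Boffi and Slotine [10] combine momentum with a least squares gain.

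The closest work is that of Cui and Annaswamy [11], who make this combination in discrete time. Their main theorem asserts exponential convergence under PE for a range of hyperparameters. Its rate depends on the excitation level, and its proof uses a lemma that bounds the learning rate matrix. As Remark 4 shows, the hypotheses of the lemma and of the theorem cannot hold together. Without the hypothesis of the lemma, the conclusion can fail.

This paper settles the question for the same algorithm. Let $\lambda$ be the forgetting parameter, $T$ the excitation window, and $q=1-\kappa/\eta$ the constant defined in Section 3. We prove the following.

1. A closed-form condition on the hyperparameters is sufficient for exponential convergence under every PE regressor. It is also necessary in every dimension $n\ge3$.
2. Under this condition, the squared error decays at least as fast as $\max\{1/\lambda,q^{1/T}\}^k$, up to a polynomial factor, at every excitation level.
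3. The learning rate matrix is bounded for all PE regressors with window $T$ if and only if $\lambda^Tq<1$.
4. Capping the trace of this matrix preserves stability and exponential convergence. This supplies a variable forgetting scheme of the kind left open in [11, Remark 5].

The problem and the algorithm are described in Sections 2 and 3. The results are proved in Section 4 and evaluated on examples in Section 5. Section 6 concludes.

## 2 Problem Statement

The data satisfy the linear regression
$$y_k=\phi_k^\top\theta^*,\qquad k\ge1,$$
where $\phi_k\in\mathbb R^n$ is measured and $\theta^*\in\mathbb R^n$ is unknown. The nonlinear ARMA plants of [11] have this form. The loss at time $k$ is $L_k(\theta)=\frac12(\phi_k^\top\theta-y_k)^2$. We treat the regressors as an arbitrary sequence.

**Definition 2.1.** The regressor is PE with window $T$ and levels $0<\epsilon_1\le\epsilon_2$ if
$$\epsilon_1I\le\sum_{i=k+1}^{k+T}\phi_i\phi_i^\top\le\epsilon_2I\qquad\text{for all }k\ge0. \tag{1}$$

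This forces $T\ge n$ and $\|\phi_k\|^2\le\epsilon_2$. An example is the *cyclic regressor*, which repeats the standard basis vectors $e_1,\dots,e_n$ followed by $T-n$ zero vectors.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $H>0$, we write $\langle v,w\rangle_H=v^\top Hw$, with associated norm $\|\cdot\|_H$.

## 3 The Algorithm

Given $\theta_1,\vartheta_1$ and $F_0>0$, the tuner of [11] is
$$\theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k), \tag{2}$$
$$F_k=\lambda\left(F_{k-1}-\kappa\frac{F_{k-1}\phi_k\phi_k^\top F_{k-1}}{\mathcal N_k}\right), \tag{3}$$
$$\vartheta_{k+1}=\vartheta_k-F_k\frac{\nabla L_k(\theta_{k+1})}{\mathcal N_k}, \tag{4}$$
where $\mathcal N_k=1+\eta s_k$ and $s_k=\phi_k^\top F_{k-1}\phi_k$. Throughout, $\lambda>1$, $\eta>\kappa>0$ and $0<\beta<2$. Put
$$q=1-\frac\kappa\eta,\qquad \gamma=\frac\lambda\kappa,\qquad b=1-\beta,\qquad c=|b|,\qquad \Gamma=(1+c)\gamma .$$
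We measure the error by
$$E_k=\|\vartheta_k-\theta^*\|^2+c\|\theta_k-\vartheta_k\|^2 .$$
This controls both estimates, since (2) gives $\|\theta_{k+1}-\theta^*\|^2\le(1+c)E_k$.

We also consider a *capped tuner*. Fix $\bar F\ge\operatorname{tr}F_0$ and call the right side of (3) $\tilde F_k$. Use $\tilde F_k$ in place of $F_k$ in (4), and then set
$$F_k=\min\{1,\bar F/\operatorname{tr}\tilde F_k\}\,\tilde F_k. \tag{5}$$
This device is modeled on constant-trace and bounded-gain forgetting [12, 13].

In the capped tuner $\operatorname{tr}\tilde F_k\le\lambda\bar F$. Hence in both tuners $F_k$ obeys (3) with $\lambda$ replaced by some $\lambda_k\in[1,\lambda]$. We write $\Lambda_k=\lambda_1\cdots\lambda_k$ and $\Lambda_0=1$. For (2)–(4), $\Lambda_k=\lambda^k$.

## 4 Stability Analysis

The stability condition is
$$\boxed{\ \sqrt r\,|\Gamma r-1|\le\Gamma r^2-c\qquad\text{for all }r\in[q,1].\ } \tag{6}$$
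Remark 2 puts it in closed form. For a regressor satisfying (1), let
$$\sigma=\max\{\lambda^{-1},q^{1/T}\}<1,\qquad B=\frac{T\lambda^T}{\epsilon_1}\max\Big\{\frac1\eta,\frac{\epsilon_2}{q^T}\Big\}\ge1,$$
$$C=3\lambda^T(2B/q)^n\max\{1,\|F_0\|\}.$$
Define also
$$r_k=1-\frac{\kappa s_k}{\mathcal N_k}=q+\frac{1-q}{1+\eta s_k}\in(q,1].$$
Since $F_{k-1}\phi_k\phi_k^\top F_{k-1}\le s_kF_{k-1}$, both tuners satisfy
$$qF_{k-1}\le F_k\le\lambda F_{k-1}. \tag{7}$$

We begin with the learning rate matrix. The difficulty is that $\mathcal N_k$ grows with $F_{k-1}$, so the normalized regressors need not be PE. We therefore follow products of the leading eigenvalues. For $F>0$ with eigenvalues $f_1\ge\dots\ge f_n$, and for $K\ge1$, let
$$\Phi_K(F)=\max_{1\le j\le n}\Big(\prod_{i=1}^jK^{i-1}f_i\Big)^{1/j},\qquad \Psi_K(F)=\max\{K^n,\Phi_K(F)\}.$$
Then
$$\|F\|\le\Phi_K(F)\le\Psi_K(F)\le K^n\max\{1,\|F\|\}. \tag{8}$$

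**Lemma 4.1.** *Assume (1). For either tuner, if $\Phi_K(F_{k+T})\ge K^n$, then*
$$\Phi_K(F_{k+T})\le\frac{\Lambda_{k+T}}{\Lambda_k}\Big(q+\frac{2B}K\Big)\Phi_K(F_k).$$

*Proof.* Let $G=F_{k+T}$ have eigenvalues $f_1\ge\dots\ge f_n$, and put $f_{n+1}=0$. Let $j$ attain the maximum in $\Phi_K(G)$. Neither deleting the last factor nor adding the next one increases the geometric mean. So $K^{j-1}f_j\ge\Phi_K(G)\ge K^jf_{j+1}$. Together with $\Phi_K(G)\ge K^n$, this gives
$$\frac{1+f_{j+1}}{f_j}\le\frac2K. \tag{9}$$

Let the columns of $U\in\mathbb R^{n\times j}$ be orthonormal eigenvectors of $G$ for $f_1,\dots,f_j$. For $k<i\le k+T$, (7) gives $\lambda^{-T}G\le F_{i-1}\le q^{-T}G$. Set
$$d_i=\min_{v\in\mathbb R^j}\|\phi_i-Uv\|_{F_{i-1}}^2=s_i-\phi_i^\top F_{i-1}U(U^\top F_{i-1}U)^{-1}U^\top F_{i-1}\phi_i .$$
Then $0\le d_i\le s_i$, and the choice $v=U^\top\phi_i$ shows that $d_i\le q^{-T}\epsilon_2f_{j+1}$. By the matrix determinant lemma,
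$$\frac{\det(U^\top F_iU)}{\det(U^\top F_{i-1}U)}=\lambda_i^{\,j}p_i,\qquad p_i=1-\frac{\kappa(s_i-d_i)}{\mathcal N_i}=q+(1-q)\frac{1+\eta d_i}{1+\eta s_i}\le1. \tag{10}$$

Let $\mathcal I$ be the set of indices in the window with $\phi_i^\top G\phi_i\ge\epsilon_1f_j/T$. We claim that $|\mathcal I|\ge j$. Otherwise some unit vector $v$ in the range of $U$ is orthogonal to $G^{1/2}\phi_i$ for all $i\in\mathcal I$. Then (1) gives the contradiction
$$\epsilon_1f_j\le\epsilon_1v^\top Gv\le\sum_i(\phi_i^\top G^{1/2}v)^2\le\sum_{i\notin\mathcal I}\phi_i^\top G\phi_i<\epsilon_1f_j .$$

For $i\in\mathcal I$ we have $s_i\ge\lambda^{-T}\epsilon_1f_j/T$. By (9),
$$p_i\le q+\frac{1/\eta+d_i}{s_i}\le q+B\,\frac{1+f_{j+1}}{f_j}\le q+\frac{2B}K .$$
Multiply (10) over the window, using this bound for $j$ of the indices and $p_i\le1$ for the others. The result is
$$f_1\cdots f_j\le\Big[\frac{\Lambda_{k+T}}{\Lambda_k}\Big(q+\frac{2B}K\Big)\Big]^j\det(U^\top F_kU).$$
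By eigenvalue interlacing, the last determinant is at most the product of the $j$ largest eigenvalues of $F_k$. Taking $j$th roots and multiplying by $K^{(j-1)/2}$ completes the proof. ∎

**Lemma 4.2.** *Under (1), the recursion (3) satisfies*
$$\|F_k\|\le C(k+1)^n(\lambda\sigma)^k. \tag{11}$$
*If $\lambda^Tq<1$, then for all $k$*
$$\|F_k\|\le\lambda^T\Big(\frac{2B}{\lambda^{-T}-q}\Big)^n\max\{1,\|F_0\|\}. \tag{12}$$
*If $\lambda^Tq\ge1$, then the cyclic regressor with diagonal $F_0$ gives $\|F_k\|\to\infty$ and $\|F_k\|^{1/k}\to\lambda\sigma$.*

*Proof.* Either Lemma 4.1 applies, or $\Psi_K(F_{k+T})=K^n\le\Psi_K(F_k)$. In both cases
$$\Psi_K(F_{k+T})\le\max\{1,\lambda^T(q+2B/K)\}\,\Psi_K(F_k).$$
With (7) and (8), this gives, for every $k\ge0$ and $K\ge1$,
$$\|F_k\|\le\lambda^TK^n\max\{1,\|F_0\|\}\,\max\{1,\lambda^T(q+2B/K)\}^{\lfloor k/T\rfloor}.$$
For (12), take $K=2B/(\lambda^{-T}-q)$. For (11), take $K=2B(k+1)/q$. The last maximum is then at most $(\lambda\sigma)^T(1+\frac1{k+1})$, and $(1+\frac1{k+1})^k<3$.

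Under the cyclic regressor, a diagonal $F_0$ gives diagonal $F_k$. Sampled just before it is excited, each diagonal entry follows the map
$$s\mapsto\lambda^Ts\Big(q+\frac{1-q}{1+\eta s}\Big). \tag{13}$$
If $\lambda^Tq\ge1$, this map strictly increases every $s>0$. The iterates therefore tend to infinity, and their successive ratios tend to $\lambda^Tq$. ∎

*Remark 1.* Unlike in RLS, PE alone does not bound $F_k$. The threshold $\lambda^Tq=1$ involves neither the dimension nor the excitation levels. The count of regressors in Lemma 4.1 resembles the subspace conditions for the existence of M-estimators of scatter [14].

We turn to the estimates. Let $\varsigma=1$ if $b\ge0$ and $\varsigma=-1$ otherwise, and define
$$x_k=\vartheta_k-\theta^*,\qquad \zeta_k=\varsigma\sqrt c\,(\theta_k-\vartheta_k),\qquad H_k=\Lambda_kF_k^{-1},$$
$$V_k=\|x_k\|_{H_{k-1}}^2+\|\zeta_k\|_{H_{k-1}}^2 .$$
Apart from the factor $\Lambda_{k-1}$, this is the Lyapunov function of [11] with a weight on its second term. A free weight is used for scalar gains in [5]. Our choice of weight, $c$, reduces every step to the symmetric matrix
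$$S(r)=\begin{pmatrix}1-a&-a\sqrt c\\-a\sqrt c&-c(1+a)\end{pmatrix},\qquad a=a(r)=\gamma r(1-r).$$
Let
$$m(r)=\|S(r)\|,\qquad \rho=\max_{q\le r\le1}\frac{m(r)^2}r .$$
Since $m(1)=1$, we have $\rho\ge1$.

To describe step $k$, write $(H,x,\zeta)=(H_{k-1},x_k,\zeta_k)$ and $r=r_k$, and mark updated values by $+$. Write
$$\phi_k=(s_k/\Lambda_{k-1})^{1/2}Hu,\qquad\|u\|_H=1 .$$
Every pair $(u,r)$ with $\|u\|_H=1$ and $r\in(q,1]$ arises from some regressor. Decompose $x=x_\perp+\xi u$ and $\zeta=\zeta_\perp+\omega u$ orthogonally with respect to $H$, and put $v=(\xi,\omega)^\top$.

**Lemma 4.3.** *For either tuner, with $S=S(r)$,*
$$H^+=H+(r^{-1}-1)Huu^\top H,\qquad x^+=x_\perp+(Sv)_1u,\qquad \zeta^+=b\zeta_\perp-\varsigma(Sv)_2u. \tag{14}$$
*Consequently $H\le H^+\le q^{-1}H$ and*
$$(c^2/\rho)V_k\le V_{k+1}\le\rho V_k. \tag{15}$$
*Moreover, $\rho=1$ if and only if (6) holds.*

*Proof.* The matrix inversion lemma gives
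$$H_k=H_{k-1}+\frac{\kappa\Lambda_{k-1}\,\phi_k\phi_k^\top}{1+(\eta-\kappa)s_k}, \tag{16}$$
which is the first formula in (14).

The matrix used in (4) maps $\phi_k$ to $\lambda rF_{k-1}\phi_k$. Also $s_k/\mathcal N_k=(1-r)/\kappa$ and $\theta_{k+1}-\theta^*=x+\sqrt c\,\zeta$. Hence
$$x^+=x-d,\qquad\zeta^+=b\zeta+\varsigma\sqrt c\,d,\qquad d=a(r)\langle u,x+\sqrt c\,\zeta\rangle_H\,u. \tag{17}$$
Taking components proves the rest of (14). It follows that
$$V_{k+1}=\|x_\perp\|_H^2+c^2\|\zeta_\perp\|_H^2+\|Sv\|^2/r. \tag{18}$$
This gives the upper bound in (15). The lower bound is trivial for $c=0$. For $c>0$ it follows from $\det S=-c$, which gives $\|Sv\|\ge c\|v\|/m(r)$.

The trace of $S$ is $t=1-c-\Gamma r(1-r)$. As $S$ is symmetric, $m(r)$ is the larger root of $\mu^2-|t|\mu-c$, and the other root is nonpositive. With $w=\sqrt r$, the inequality $m(r)\le w$ therefore means that both of the following are nonnegative:
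$$w^2-c-tw=(1-w)\big[\Gamma w^4-c+w(\Gamma w^2-1)\big],$$
$$w^2-c+tw=(1+w)\big[\Gamma w^4-c-w(\Gamma w^2-1)\big].$$
For $r<1$ this is the inequality in (6). If that inequality holds on $[q,1)$, it holds at $r=1$ by continuity. ∎

The rule (14) is unchanged by linear isometries between inner product spaces, and by scaling the state $(x,\zeta)$. A step with $\phi_k=0$, that is, with $r=1$, is called *idle*. It fixes $H$ and $x$ and multiplies $\zeta$ by $b$. From now on, $H$ always denotes the current metric.

An increase of $V$ in a single step does not by itself imply instability. The next lemma shows that the increase can be sustained.

**Lemma 4.4.** *Suppose $m(r_*)^2>r_*$ for some $r_*\in(q,1)$. There are an integer $\ell$ and constants $g>1$ and $\tau\in(0,\frac14]$ with the following property. In dimension two, from any state with $x\ne0$ and $\|\zeta\|_H\le\tau\|x\|_H$, there are $\ell$ steps with $r\in\{r_*,1\}$ that multiply $\|x\|_H$ by at least $g$ and end with $\|\zeta\|_H\le\tau\|x\|_H$.*

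*Proof.* We may assume that $H=I$ and $x=e_1$ initially. Write $r=r_*$, $S=S(r)$ and $m=m(r)$. If $c=0$, then $\zeta\equiv0$, and one step with $u=e_1$ multiplies $\|x\|_H$ by $m/\sqrt r>1$.

Let $c>0$. The off-diagonal entries of $S$ are nonzero, so an eigenvalue of modulus $m$ has an eigenvector $(\alpha,1)^\top$ with $\alpha\ne0$. Define $\bar v_i=(\bar\xi_i,\bar\omega_i)^\top$ by
$$\bar v_1=(1,0)^\top,\qquad\bar\omega_{i+1}=-\varsigma r^{-1/2}(S\bar v_i)_2,\qquad\bar\xi_{i+1}=\alpha\bar\omega_{i+1}.$$
Then $\bar\omega_2\neq0$, and $|\bar\omega_{i+1}|=mr^{-1/2}|\bar\omega_i|$ for $i\ge2$. In the sum
$$Q=\sum_{i=1}^{N}\big[(S\bar v_i)_1^2/r-\bar\xi_i^2\big],$$
the terms with $i\ge2$ equal $(m^2/r-1)\bar\xi_i^2$ and grow geometrically. Fix $N$ so that $Q>0$.

Start from $\zeta=0$, let $\delta>0$ be small, and put $\hat u_i=r^{(i-1)/2}e_2$. We choose $N$ steps so that, before step $i$,
$$H=\operatorname{diag}(1,r^{1-i})+O(\delta),\qquad x=e_1+O(\delta),\qquad\zeta=\delta\bar\omega_i\hat u_i+O(\delta^2). \tag{19}$$
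This holds for $i=1$. Given (19), we have $\|\hat u_i\|_H=1+O(\delta)$ and $\langle\hat u_i,x\rangle_H=O(\delta)$. So there is an $H$-unit vector $u=\hat u_i+O(\delta)$ with $\langle u,x\rangle_H=\delta\bar\xi_i$. For this $u$, we have $v=\delta\bar v_i+O(\delta^2)$ and $\zeta_\perp=O(\delta^2)$. Now (14) gives (19) for $i+1$.

By (14), each step changes $\|x\|_H^2$ by exactly $(Sv)_1^2/r-\xi^2$. After $N$ steps, therefore,
$$\|x\|_H^2=1+\delta^2Q+O(\delta^3).$$
Fix $\delta$ so that this exceeds $1$, and freeze the $N$ steps. The final state is then linear in the initial state, and the final metric does not depend on it. By continuity, there are $g>1$ and $\tau\in(0,\frac14]$ such that every initial $\zeta$ with $\|\zeta\|\le\tau$ leads to $\|x\|_H\ge g$. The final $\|\zeta\|_H$ is bounded over these initial states. A fixed number of idle steps brings it below $\tau$. ∎

We can now state the main result.

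**Theorem 4.5.** *Consider the tuner (2)–(4).*

*(i) Suppose (6) holds. Then $E_{k+1}\le\|F_0\|V_1$ for every $n$, every regressor sequence and all $k\ge0$. If the regressor satisfies (1), then*
$$E_{k+1}\le C(k+1)^n\max\{\lambda^{-1},q^{1/T}\}^k\,V_1. \tag{20}$$

*(ii) Suppose (6) fails and $n\ge3$. Then for all initial data with $V_1>0$ there is a PE regressor for which*
$$\limsup_{k\to\infty}\|\vartheta_k-\theta^*\|^{1/k}>1 .$$

*Thus, for each $n\ge3$, condition (6) is necessary and sufficient both for boundedness under all regressors and for exponential convergence under all PE regressors.*

*Proof of (i).* By (15),
$$E_{k+1}\le\|H_k^{-1}\|V_{k+1}\le\rho^k\|H_k^{-1}\|V_1. \tag{21}$$
Here $\rho=1$ and $\|H_k^{-1}\|\le\|F_0\|$ by Lemma 4.3. Since $H_k^{-1}=\lambda^{-k}F_k$, (20) follows from (11).

*Proof of (ii).* Since $\rho>1$, continuity gives an $r_*$ as in Lemma 4.4. We will amplify the error in a plane that is $H$-orthogonal to $e_1$. This leaves $\|e_1\|_H$ unchanged, which lets us convert growth in the $H$-norm into Euclidean growth.

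We first show that there is $\nu\in(0,1]$, depending only on $n$ and the hyperparameters, such that the following hold from every metric and every state with Lyapunov value $V>0$.

**(a)** *Any step with $r=r_*$ ends with Lyapunov value at least $\nu V$.*

For $c>0$ this follows from (15). For $c=0$, (18) gives $V^+=\|x_\perp\|_H^2+m(r_*)^2\xi^2/r_*\ge V$.

**(b)** *For any prescribed $\phi\ne0$, a suitable preparatory step followed by the regressor $\phi$ ends with Lyapunov value at least $\nu V$.*

For $c>0$, prepare with an idle step and use (15). For $c=0$, (18) shows that the value after applying $\phi$ to $(H,x)$ is at least
$$D(H,x,\phi)=x^\top Hx-\frac{(\phi^\top x)^2}{\phi^\top H^{-1}\phi}.$$
This does not depend on the length of $\phi$, and it is positive unless $Hx\in\mathbb R\phi$. Change coordinates and scale so that $H=I$ and $\|x\|=\|\phi\|=1$ before the preparatory step.

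If $x\notin\mathbb R\phi$, an idle step gives $D>0$. Otherwise use a fixed $r_0\in(q,1)$ with $a(r_0)\ne1-r_0$, and take $u$ at angle $\pi/4$ to $x$. Then
$$H^+x^+=x+\Big(\frac{1-a(r_0)}{r_0}-1\Big)\xi u\notin\mathbb R\phi,$$
so again $D>0$. In either case, the chosen step keeps $D$ bounded away from zero for all nearby pairs $(x,\phi)$. The set of pairs is compact, so a uniform bound follows.

**(c)** *There are two steps with $r\in\{r_*,1\}$ after which the component $x'$ of $x$ that is $H$-orthogonal to $e_1$ satisfies $\|x'\|_H^2\ge\nu V$.*

Normalize so that $H=I$ and $V=1$. The line $\mathbb Re_1$ becomes $\mathbb Re$ for some unit vector $e$. By the same compactness argument, now applied to $(x,\zeta,e)$, it suffices to move $x$ off this line. If it is already off the line, use idle steps.

Otherwise let $z=x+\sqrt c\,\zeta$. If $z=0$, then $c>0$ and $\zeta\ne0$, and one idle step changes $z$ to $-\beta\sqrt c\,\zeta\neq0$. Once $z\ne0$, take $r=r_*$ and $u\notin\mathbb Re$ with $u^\top z\ne0$. By (17), this moves $x$ off the line. Add an idle step if only one step was used.

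*The regressor.* We repeat the following cycle. The integers $\ell_0,J,\ell_1$ are the same in every cycle, and $V$ denotes the Lyapunov value at its start.

1. For $j=1,\dots,n$, apply (b) with $\phi=e_j$. Then apply (c). After these $2n+2$ steps,
$$X^2:=\|x'\|_H^2\ge\nu^{n+1}V,\qquad\|\zeta\|_H^2\le\rho^{2n+2}V.$$

2. Take $\ell_0\ge1$ idle steps, where $c^{2\ell_0}\rho^{2n+2}\le\tau^2\nu^{n+1}$. Now $\|\zeta\|_H\le\tau X$.

3. Since $n\ge3$, there is a plane $W$ that contains $x'$ and is $H$-orthogonal to $e_1$. By (14), steps with $u\in W$ change neither the $H$-orthogonal complement of $W$ nor the metric on that complement. The components of $x$ and $\zeta$ in $W$ follow the two-dimensional rule, and the remaining component of $\zeta$ does not grow. Apply Lemma 4.4 in $W$, $J$ times. Then $\|e_1\|_H$ is unchanged, and
$$\|x\|_H\ge g^JX,\qquad\|\zeta\|_H^2\le\tau^2\|x\|_H^2+\tau^2X^2\le\tfrac18\|x\|_H^2 .$$

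4. Take $\ell_1$ idle steps. The vector $z=x+\sqrt c\,\zeta$ then satisfies $\|z\|_H\ge\frac12\|x\|_H$.

5. Let $\hat z=z/\|z\|_H$ and $\hat e=\pm e_1/\|e_1\|_H$, with the sign chosen so that $\langle\hat z,\hat e\rangle_H\ge0$. One of $\hat z$ and $\hat z+\hat e$ has Euclidean norm at least $\|\hat e\|/2$. Let $u$ be this vector divided by its $H$-norm, which is at most $2$. Then $\|u\|\ge1/(4\|e_1\|_H)$ and $\langle u,\hat z\rangle_H\ge\frac12$. Take the step $(u,r_*)$. By (17),
$$\|x^+-x\|\ge\frac{a(r_*)}{16}\,\frac{\|x\|_H}{\|e_1\|_H}. \tag{22}$$

*Divergence.* Using (a) for the last step, one cycle multiplies $V$ by at least $\nu^{n+2}g^{2J}$. Only stages 1 and 5 change $\|e_1\|_H^2$, and together they multiply it by at most $q^{-(2n+3)}$. Choose $J$ so that
$$\nu^{n+2}g^{2J}q^{2n+3}\ge4 .$$
Then $V/\|e_1\|_H^2$ at least quadruples in each cycle. The same estimates show that, just before stage 5, $\|x\|_H^2/\|e_1\|_H^2$ is at least the value of this ratio at the start of the cycle. So the Euclidean displacement (22) in the $i$th cycle is at least a positive constant times $2^i$. All cycles have the same length, and the asserted divergence follows.

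*Persistent excitation.* A cycle has at most $A=2n+3+J\ell$ steps that are not idle. Choose $\ell_1$ so that $\lambda^{\ell_1}q^A\ge1$. By (7), $F_k^{-1}\le q^{-1}F_{k-1}^{-1}$ at every step, while an idle step divides $F_{k-1}^{-1}$ by $\lambda$. Hence $F_k^{-1}\le q^{-A}F_0^{-1}$ for all $k$.

Each regressor is either a basis vector or has $r_k\in\{1,r_*,r_0\}$. In the latter case $s_k$ takes one of three fixed values, and $\|\phi_k\|^2\le s_k\|F_{k-1}^{-1}\|$. The regressors are therefore bounded. Finally, $e_1,\dots,e_n$ occupy fixed positions in the cycle. Thus (1) holds with $\epsilon_1=1$ and $T$ equal to the cycle length. ∎

*Remark 2 (closed form).* Solving (6) for $\Gamma$ gives
$$\frac{w+c}{w^3(1+w)}\le\Gamma\le\psi(w):=\frac{w-c}{w^3(1-w)}\qquad\text{for all }w\in[\sqrt q,1).$$
The left side decreases in $w$. The derivative $\psi'$ has the sign of $3w^2-(2+4c)w+3c$. Hence (6) is equivalent to $\Gamma_-\le\Gamma\le\Gamma_+$, where
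$$\Gamma_-=\frac{\sqrt q+c}{q^{3/2}(1+\sqrt q)},\qquad
\Gamma_+=\begin{cases}\psi(\sqrt q),&c\ge\frac14,\\[2pt] \min\{\psi(\sqrt q),\psi(\max\{\sqrt q,w_+\})\},&c<\frac14,\end{cases}$$
and $w_+=\frac13\big(1+2c+\sqrt{(1-c)(1-4c)}\big)$.

Two simple necessary conditions are $\kappa\le2\lambda$, from $r=1$, and $c\le q$, from $m(q)^2\ge|\det S(q)|=c$. If $\kappa<2\lambda$, then (6) is strict at $r=1$. In that case every $\beta\in(0,2)$ is admissible once $\eta$ is large enough.

*Remark 3 (uniformity).* By (16), $F_k^{-1}\le\lambda^{-1}(F_{k-1}^{-1}+\kappa\epsilon_2I)$, so $F_k^{-1}$ is bounded under PE. If $\lambda^Tq<1$, then $F_k$ is bounded as well. Restarting (20) at any time then shows that the exponential stability is uniform in the initial time. If $\lambda^Tq\ge1$, (20) still holds, with a constant that depends on the gain at the initial time.

The next result covers the hyperparameters of [11, Theorem 4.3], which are
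$$\kappa<2\lambda,\qquad\eta\ge\max\left\{\frac{\lambda(\kappa+2\lambda)+\lambda\sqrt{5\kappa^2-4\lambda\kappa+4\lambda^2}}{2\lambda-\kappa},\ \frac{4\lambda c^2}{\lambda-c^2}\right\}. \tag{23}$$

**Corollary 4.6.** *Under (1), and whether or not (6) holds, the tuner (2)–(4) satisfies*
$$E_{k+1}\le C(k+1)^n(\rho\sigma)^kV_1 .$$
*Condition (23) implies $\rho<\lambda$. It therefore gives exponential convergence whenever $\lambda^Tq\le1$.*

*Proof.* The bound follows from (11) and (21). The first entry of the maximum in (23) is the larger root of $(2\lambda-\kappa)\eta^2-2\lambda(\kappa+2\lambda)\eta+4\lambda^2\kappa$. Rearranging, (23) implies
$$\frac1{\gamma q}+4\gamma(1-q)\le2,\qquad c^2\big(1+4\gamma(1-q)\big)\le\lambda. \tag{24}$$
The matrix $M=\begin{pmatrix}1-a&-ac\\-a&-c(1+a)\end{pmatrix}$ has the same eigenvalues as $S(r)$, so $m(r)\le\|M\|$. Moreover,
$$\begin{aligned}\|Mv\|^2&=\xi^2+c^2\omega^2-2a(\xi^2-c^2\omega^2)+2a^2(\xi+c\omega)^2\\&\le(1-2a+4a^2)\xi^2+(1+2a+4a^2)c^2\omega^2 .\end{aligned}$$
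Put $h=\gamma(1-r)$, so that $a=rh$. For $r\in[q,1]$, (24) gives $1/(\gamma r)+4h\le2$. Multiplying by $h$ yields $1/r\le1+2h-4h^2$. Therefore
$$m(r)^2/r\le\max\big\{1,\ c^2\big(1+4h-4(1-r)h^2\big)\big\}.$$
For every $r\in[q,1]$ we have $h-(1-r)h^2<\gamma(1-q)$, so the right side is less than $\lambda$ by (24). Finally, $\sigma=1/\lambda$ when $\lambda^Tq\le1$. ∎

*Remark 4.* The proof of [11, Theorem 4.3] invokes [11, Lemma 4.1], which assumes
$$\frac{\kappa\epsilon_1(\lambda-1)}{\lambda(\lambda^T-1)}>(\eta-\kappa)\sup_i\|\phi_i\|^2 .$$
Since $n\epsilon_1\le T\sup_i\|\phi_i\|^2$ and $\lambda^T-1\ge T(\lambda-1)$, this forces $\eta-\kappa<\kappa/(n\lambda)$, and hence $q<1/2$. On the other hand, the arithmetic–geometric mean inequality applied to (24) gives $4\sqrt{(1-q)/q}\le2$, that is, $q\ge4/5$. The two hypotheses are thus incompatible. Corollary 4.6 recovers exponential convergence with $\lambda^Tq\le1$ in place of the first.

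The last result keeps the learning rate bounded without any assumption on the regressor.

**Theorem 4.7.** *Suppose (6) holds. For every regressor sequence, the capped tuner satisfies $\operatorname{tr}F_k\le\bar F$ and $E_{k+1}\le\|F_0\|V_1$. Under (1), $E_k\to0$ exponentially for every choice of $\bar F\ge\operatorname{tr}F_0$. If in addition $K=(q^T\bar F/n)^{1/n}\ge1$, then*
$$E_{k+1}\le K^n\max\{1,\|F_0\|\}\,\max\{\lambda^{-T},\,q+2B/K\}^{\lfloor k/T\rfloor}\,V_1. \tag{25}$$

*Proof.* The trace bound follows from (5). Inequality (21) applies with $\rho=1$, so $E_{k+1}\le V_1/h_k$, where $h_k=\Lambda_k/\|F_k\|$ is the smallest eigenvalue of $H_k$. Both $h_k$ and $\Lambda_k$ are nondecreasing, and $h_0=1/\|F_0\|$. This proves the first error bound.

Assume (1) and put $\kappa'=\kappa\epsilon_1/(1+\eta\bar F\epsilon_2)$. Summing (16) over a window gives
$$h_{k+T}\ge h_k+\kappa'\Lambda_k=h_k(1+\kappa'\|F_k\|).$$
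If the cap acts in this window, then $\|F_k\|\ge\lambda^{-T}\bar F/n$ by (7), so $h_k$ grows by a fixed factor greater than one. If it does not act, then $\Lambda_{k+T}=\lambda^T\Lambda_k$. At least half of the first $\lfloor k/T\rfloor$ disjoint windows are of the same kind. Since $h_k\ge\Lambda_k/\bar F$, either kind gives exponential growth of $h_k$.

For (25), suppose first that $\Phi_K(F_{k+T})<K^n$. By (7) and (8), $\operatorname{tr}F_i<nq^{-T}K^n=\bar F$ throughout the window, so the cap does not act. Then $\Lambda_{k+T}=\lambda^T\Lambda_k$ and $\Psi_K(F_{k+T})\le\Psi_K(F_k)$. Otherwise Lemma 4.1 applies. In both cases,
$$\frac{\Psi_K(F_{k+T})}{\Lambda_{k+T}}\le\max\{\lambda^{-T},\,q+2B/K\}\,\frac{\Psi_K(F_k)}{\Lambda_k}.$$
Iterating this and using (8) and the monotonicity of $h_k$ gives (25). ∎

*Remark 5.* The rate per step in (25) tends to $\sigma$ as $\bar F\to\infty$. If $\lambda^Tq<1$, it equals $\sigma$ for all sufficiently large $\bar F$.

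## 5 Numerical Examples

### 5.1 Testing the Hyperparameters

The table evaluates the formulas of Remark 2. Its first two rows are the tunings simulated in [11].

| $(\lambda,\kappa,\eta,\beta)$ | $\Gamma_-$ | $\Gamma$ | $\Gamma_+$ | (6) holds | (23) holds |
|---|---|---|---|---|---|
| $(1.01,\ 0.7,\ 3.6,\ 0.6)$ | 0.95 | 2.02 | 6.72 | yes | yes |
| $(1/0.99,\ 1.06,\ 3,\ 0.5)$ | 1.39 | 1.43 | 2.99 | yes | no |
| $(3,\ 1,\ 8,\ 1.9)$ | 1.16 | 5.70 | 0.67 | no | yes |

By Theorem 4.5, both simulated tunings converge exponentially under every PE regressor, although the second lies outside (23). By Lemma 4.2, boundedness of $F_k$ is guaranteed exactly for windows $T\le21$ in the first case and $T\le43$ in the second.

The third tuning satisfies (23), yet it diverges under some PE regressor when $n\ge3$. The same happens with mild forgetting and positive momentum: the tuning $(1.01,\,1,\,500,\,0.001)$ satisfies (23) but has $c=0.999>q=0.998$.

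### 5.2 Attainment of the Rate

Take $\beta=1$ and $q=1/4$, so that (6) reads $8/3\le\gamma\le27/4$. Use the cyclic regressor with diagonal $F_0$. Each coordinate of the error is then multiplied by $1-a(r_k)$ once per period.

If $\gamma=8/3$ and $\lambda^T\ge4$, then $r_k\to1/4$ along the exciting steps. The factor by which the squared error shrinks per period tends to $(1-\frac12)^2=q=\sigma^T$.

If $\gamma=27/4$ and $\lambda^T=9/4$, the iterates of the increasing map (13) converge to its positive fixed point, at which $r=4/9$. The factor tends to $(1-\frac53)^2=\lambda^{-T}=\sigma^T$.

Hence neither term of the maximum in (20) can be lowered throughout the stability region.

## 6 Conclusion

For three or more parameters, inequality (6) describes exactly when the high-order tuner with a time-varying learning rate converges under all persistently exciting regressors. Inside this region the guaranteed exponential rate is independent of the excitation level, and outside it exponential divergence is possible. Boundedness of the learning rate is governed by the separate threshold $\lambda^Tq<1$, and it can be enforced by a cap.

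The necessity statement concerns the class of all PE regressors. The exact region remains open for $n\le2$, for a prescribed window $T$, and for regressors generated by a given plant. The effect of measurement noise is also left for future work.

## References

[1] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice Hall, 1984.

[2] R. M. Johnstone, C. R. Johnson Jr., R. R. Bitmead, and B. D. O. Anderson, "Exponential convergence of recursive least squares with exponential forgetting factor," *Systems & Control Letters*, vol. 2, pp. 77–82, 1982.

[3] B. Lai and D. S. Bernstein, "Generalized forgetting recursive least squares: Stability and robustness guarantees," arXiv:2308.04259, 2023.

[4] J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender, and T. E. Gibson, "Accelerated learning with robustness to adversarial regressors," *PMLR*, vol. 144, pp. 636–650, 2021.

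[5] T. E. Gibson, S. Acharya, A. Parashar, J. E. Gaudio, and A. M. Annaswamy, "On the stability of gradient descent with second order dynamics for time-varying cost functions," *Transactions on Machine Learning Research*, 2025.

[6] Y. Cui and A. M. Annaswamy, "Accelerated performance and accelerated learning with discrete-time high-order tuners," arXiv:2203.16438, 2022.

[7] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, pp. 1–17, 1964.

[8] V. Ugrinovskii, I. R. Petersen, and I. Shames, "Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems," arXiv:2202.02914, 2022.

[9] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

[10] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," arXiv:1912.13154.

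[11] Y. Cui and A. M. Annaswamy, "Discrete-time high order tuner with a time-varying learning rate," arXiv:2303.10250, 2023.

[12] R. Lozano-Leal and G. C. Goodwin, "A globally convergent adaptive pole placement algorithm without a persistency of excitation requirement," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[13] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[14] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Annals of Statistics*, vol. 19, 1991.
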